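# CAUSAL DISCOVERY FROM TAIL BALANCE UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-based causal discovery compares noise scales across variables, so its conclusions depend on measurement units. We show that two-sided heavy tails can replace this comparison. In our structural causal models, each conditional density is a regularly varying location–scale density times a factor that is bounded above and below and has the same limit in both tails. Locations and scales are arbitrary continuous functions, and tail indices may differ across nodes. Suppose each scale has a finite moment of order equal to its tail index, and no mechanism approaches one common density as a parent tends to $+\infty$ and to $-\infty$. Then the graph is identifiable, even after unknown diffeomorphisms of the individual variables. Ancestral relations remain identifiable under hidden confounding that obeys an integrable density-ratio bound and does not cancel edge effects in the tails. Under quantitative conditions, including bounded scales and confounding, linear growth, and a signal margin, a rank-based algorithm recovers all ancestral relations with polynomial sample size and running time, for any in-degree. Under the same conditions, direct edges can require exponentially many samples.

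## 1 Introduction

Orienting edges beyond the Markov equivalence class requires restrictions on the structural causal model (SCM). One approach fixes the form of the mechanisms, as in linear non-Gaussian models (Shimizu et al., 2006), additive-noise models (ANMs; Hoyer et al., 2008), post-nonlinear models (Zhang & Hyvärinen, 2009), and heteroskedastic-noise models (HNMs; Immer et al., 2023). Another compares noise magnitudes across nodes (Peters & Bühlmann, 2014).

The Pairwise Average Separation Score (PASS) of Anonymous (2026) carries the second approach to non-additive, heavy-tailed SCMs. It identifies a faithful graph when average conditional quantile separation does not decrease along edges. For an HNM with normalized errors and scale functions $\sigma_j$, this requires $\mathbb E\sigma_k^\beta\le\mathbb E\sigma_j^\beta$ on every edge $k\to j$, for a fixed $\beta$. Changing the unit of one variable can violate this condition. We ask whether heavy-tailed SCMs can be identified with neither an exact functional form nor a comparison across nodes.

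Consider $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon$ has density $f$ and tail index $\alpha$. The joint density satisfies

$$\frac{p(x,y)}{f(y)}\longrightarrow\sigma(x)^\alpha p_X(x)\qquad\text{as }y\to+\infty\text{ and as }y\to-\infty .$$

The sign of an extreme effect therefore says nothing about its cause, and the limit is integrable if $\mathbb E\sigma(X)^\alpha<\infty$. We call this property *tail balance*. Now exchange the roles of the variables, taking $\sigma\equiv1$. If $\mu=\tanh$, the limits as $x\to\pm\infty$ differ. If $\mu(x)=x$, the renormalized limit is flat in $y$ and is not integrable. In both cases only the effect is balanced.

We make three contributions.

- **Identifiability without comparing nodes.** For mechanisms with regularly varying location–scale tails, finite $\mathbb E\sigma_j^{\alpha_j}$, and edges that are visible in the tails, the balanced nodes are exactly the sinks. This identifies the graph in any units. Monotone dependence of the median suffices for visibility, even if the effect is bounded.
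- **Hidden confounding.** The same criterion identifies all ancestral relations when hidden variables obey an integrable density-ratio bound and the edges remain visible. If every edge has an unbounded effect, it identifies the graph.
- **Polynomial recovery without regression.** Under quantitative tail, stability, and signal conditions, ranks determine all ancestral relations from polynomially many observations. No smoothness or in-degree bound is needed. An exponential lower bound shows that this cannot extend to direct edges.

## 2 Related Work

**Uncertainty-based causal discovery.** We retain the recursive sink removal of Anonymous (2026), also used by Rolland et al. (2022). The PASS inequality between scale moments is replaced by finiteness of one moment at each node. Gao et al. (2020) give finite-sample guarantees for nonparametric graphs under a condition on residual variances, with rates inherited from nonparametric regression. Our algorithm fits no regression.

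**Heteroskedastic causal discovery.** Immer et al. (2023) and Strobl & Lasko (2023) show that reversible HNMs satisfy a differential equation. Xia et al. (2026) derive multivariate identifiability from a condition on conditional bivariate submodels. Lin et al. (2025) use symmetric noise and a nondegeneracy condition. Zou et al. (2026) use heteroskedasticity under hidden confounding in linear and partially linear models. These results assume an exact structural form. Ours needs heavy tails, but lets the shape of the conditional distribution vary with the parents.

**Causal discovery from extremes.** Gnecco et al. (2021) recover the order of linear models with a common tail index. Leimenstoll & Schienle (2026) allow different indices and show that the causal tail coefficient then fails to orient an edge whose cause has the heavier tail. Routh & Bai (2026) and Routh (2026) treat positively homogeneous mechanisms with identically distributed noise. Engelke et al. (2025) and Bai et al. (2025) formulate SCMs for extremal limits. Our criterion requires no homogeneity and detects bounded effects, which disappear in such limits. These works also cover cases that we do not, including one-sided noise and, in Gnecco et al. (2021), linear confounders as heavy as the noise.

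**Ideas used here.** Tails that are proportional across covariate values are the heteroscedastic extremes of Einmahl et al. (2016). The weight $\sigma^\alpha$ goes back to Breiman (1965). Dawid (1973) and O'Hagan (1979) showed that a heavy-tailed likelihood eventually ignores an outlying observation. Bodik & Pasche (2024) and Bodik & Thams (2026) use extremes to counter confounding. Our argument is an identification at infinity (Chamberlain, 1986). It resembles the covariate-balance check of regression discontinuity designs (Lee, 2008), with the cutoff placed where $+\infty$ and $-\infty$ meet. To our knowledge, the sink characterization and the polynomial guarantee below are new.

## 3 Structural Causal Models and Notation

Let $G=(V,E)$ be a directed acyclic graph with $V=\{1,\dots,d\}$ and parent sets $\mathrm{Pa}(j)$. The observed real variables satisfy

$$X_j=m_j(X_{\mathrm{Pa}(j)},U,\varepsilon_j),\qquad j\in V,\tag{1}$$

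where $U,\varepsilon_1,\dots,\varepsilon_d$ are independent. The hidden variable $U$ takes values in any measurable space. The SCM is *unconfounded* if $U$ is constant.

We assume that $X_j$ has a jointly measurable density $p_j(y\mid x,u)$ given $X_{\mathrm{Pa}(j)}=x$ and $U=u$, with distribution function $F_j(y\mid x,u)$. For an edge $k\to j$, write $x=(t,w)$, where $t=x_k$ and $w$ collects the other parents. If there are none, $w$ ranges over one point of measure one. Functions of the parents ignore any additional coordinates supplied to them. "Almost every" refers to Lebesgue measure, and $\|\cdot\|$ is the maximum norm.

A set $R\subseteq V$ is *ancestral* if it contains the parents of its members. We write $p_R$ for the density of $X_R$. A *sink* of $R$ is a member with no child in $R$. The *ancestral relation* of $G$ consists of the ordered pairs joined by a directed path.

A positive continuous density $f$ has *tail index* $\alpha>0$ if $f(\lambda y)/f(y)\to\lambda^{-1-\alpha}$ as $|y|\to\infty$, for every $\lambda>0$. By the uniform convergence theorem, this holds uniformly for $\lambda$ in compact subsets of $(0,\infty)$ (Bingham et al., 1987, Theorem 1.5.2). Symmetry is not required.

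## 4 Tail Balance

### 4.1 Mechanisms with Location–Scale Tails

**Assumption 4.1 (Location–scale tails).** For each $j$,

$$p_j(y\mid x,u)=r_j(y,x,u)\,\ell_j(y\mid x),\qquad \ell_j(y\mid x)=\frac1{\sigma_j(x)}f_j\!\left(\frac{y-\mu_j(x)}{\sigma_j(x)}\right),$$

where $f_j$ is a positive continuous density and the following hold.

(i) For a non-root node, $\mu_j$ and $\sigma_j>0$ are continuous and $f_j$ has a tail index $\alpha_j$. For a root, $\mu_j=0$ and $\sigma_j=1$.

(ii) The factor $r_j$ is continuous in $(y,x)$ and satisfies $\Lambda_j(u)^{-1}\le r_j(y,x,u)\le\Lambda_j(u)$, where $\mathbb E\prod_j\Lambda_j(U)<\infty$.

(iii) For every $(x,u)$, $r_j(y,x,u)$ has the same limit $\rho_j(x,u)$ as $y\to+\infty$ and as $y\to-\infty$.

(iv) For a non-root node, $\mathbb E\,\sigma_j(X_{\mathrm{Pa}(j)})^{\alpha_j}<\infty$.

The choice $r_j\equiv1$ gives HNMs with, for example, Cauchy or Student-$t$ noise. Other choices let the skewness or the number of modes depend on the parents. An unconfounded root may have any positive continuous density.

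The assumption has an interpretation through quantile separation. In an HNM, the gap between the conditional $\tau$-quantile and the median changes between two parent values by a factor that is constant in $\tau$. In our unconfounded models this factor may vary with $\tau$, but its limits at $0$ and $1$ agree.

A confounded example is

$$X_j=\mu_j(X_{\mathrm{Pa}(j)})+\sigma_j(X_{\mathrm{Pa}(j)})\{\xi_j(U)+\zeta_j(U)\varepsilon_j\},\tag{2}$$

with Student-$t_{\alpha_j}$ errors and $\zeta_j>0$. Here $\rho_j=\zeta_j^{\alpha_j}$. Since the error density is comparable to $(1+|y|)^{-1-\alpha_j}$, we may take $\Lambda_j$ proportional to $\{(1+|\xi_j|)(\zeta_j+1/\zeta_j)\}^{2+\alpha_j}$. Condition (ii) therefore allows Gaussian shifts and log-normal scale factors of any strength and dependence.

### 4.2 Balanced Variables and Visible Edges

**Definition 4.1 (Tail balance).** Let $(Y,Z)$ have a positive continuous density $p$. Then $Y$ is *balanced given $Z$* if there are a function $h>0$ and an integrable, almost everywhere positive function $g$ such that

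$$\frac{p(y,z)}{h(y)}\longrightarrow g(z)\quad\text{as }|y|\to\infty,\qquad\text{for almost every }z.$$

Every variable is balanced given the empty vector.

Balance is a property of the observed distribution. It is invariant under coordinatewise $C^1$ diffeomorphisms, because their Jacobians are absorbed into $h$ and $g$.

**Definition 4.2 (Visible edge).** An edge $k\to j$ is *continuous at infinity* if, for almost every $w$, there is a probability measure $\nu$ equivalent to the law of $U$ such that

$$y\longmapsto\int p_j(y\mid t,w,u)\,\nu(du)$$

converges almost everywhere to a probability density as $|t|\to\infty$. Otherwise the edge is *visible*.

Without confounding, an edge is thus visible unless its mechanism approaches the same density at both ends of the parent's range. With confounding, the definition also rules out cancellation by averaging over $U$. Put $\vartheta_j=(\mu_j,\log\sigma_j)$.

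**Proposition 4.1 (Sufficient conditions for visibility).** *Under Assumption 4.1, the edge $k\to j$ is visible if one of the following holds for all $w$ in a set of positive measure.*

*(a) The function $t\mapsto\vartheta_j(t,w)$ is unbounded. We then call the edge* unbounded.

*(b) The SCM is unconfounded, and some conditional quantile of $X_j$ given $(t,w)$ is monotone and nonconstant in $t$.*

*(c) The law of $(X_j-\mu_j)/\sigma_j$ given the parents and $U$ depends only on $U$, as in (2), and $\vartheta_j(t,w)$ has no finite limit as $|t|\to\infty$.*

For example, the location $\sum_i\beta_i\tanh(v_i^\top x+\gamma_i)$ with nonzero weights tends to $\pm\sum_i\beta_i\,\mathrm{sign}(v_{ik})$ as $x_k\to\pm\infty$. These limits differ for almost every choice of weights. HNMs with linear or one-hidden-layer tanh locations, as in the main simulations of Anonymous (2026), therefore have visible edges almost surely.

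## 5 Identifiability via Tail Balance

We first identify the topological orderings and then select parents within an ordering. Proofs are in Appendix B.

### 5.1 Ordering Recovery

**Theorem 5.1 (Sinks are the balanced nodes).** *Suppose Assumption 4.1 holds. Let $R$ be ancestral and $s\in R$.*

*(i) If every edge is visible, then $X_s$ is balanced given $X_{R\setminus\{s\}}$ if and only if $s$ is a sink of $R$.*

*(ii) If the SCM is unconfounded, then, with no condition on the edges, $X_s$ is balanced given $X_{R\setminus\{s\}}$ if and only if every edge from $s$ into $R$ is continuous at infinity.*

The main step is to show that balance survives when the descendants of $s$ are integrated out. The effects of several children therefore cannot offset one another, and faithfulness is not needed.

**Corollary 5.1 (Ordering and ancestor recovery).** *Suppose Assumption 4.1 holds and every edge is visible. Starting from $V$, repeatedly remove a node that is balanced given the other remaining nodes, and prepend it to the ordering. The possible results are exactly the topological orderings of $G$. If two such SCMs have the same observed distribution up to coordinatewise diffeomorphisms, they have the same ancestral relation.*

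### 5.2 Parent Recovery

**Theorem 5.2 (Parent recovery).** *Suppose Assumption 4.1 holds. Let $A$ be the set of predecessors of $j$ in a topological ordering, and let $k\in A$.*

*(i) If the SCM is unconfounded and every edge is visible, then $k\in\mathrm{Pa}(j)$ if and only if $X_j$ and $X_k$ are dependent given $X_{A\setminus\{k\}}$.*

*(ii) With or without confounding, let $M(x_A)$ and $S(x_A)$ be the median and interquartile range of $X_j$ given $X_A=x_A$. Then $k\to j$ is an unbounded edge if and only if $(M,\log S)$ is unbounded in $x_k$ for a positive-measure set of values of $x_{A\setminus\{k\}}$.*

**Corollary 5.2 (Graph identifiability).** *Within either of the following classes of SCMs satisfying Assumption 4.1, the observed distribution determines $G$, even if it is known only up to coordinatewise diffeomorphisms:*

*(a) unconfounded SCMs whose edges are all visible;*

*(b) possibly confounded SCMs whose edges are all unbounded.*

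### 5.3 Role of the Conditions

The moment order cannot be reduced by any fixed factor. Neither the agreement of the two tails nor visibility can be dropped.

**Proposition 5.1 (Reversible models).** *In each of the following classes, some dependent pair is generated by an unconfounded SCM on $1\to2$ and by one on $2\to1$.*

*(a) The edge is visible, and Assumption 4.1 holds with (iv) weakened to $\mathbb E\sigma_j^{\gamma\alpha_j}<\infty$, for any prescribed $\gamma\in(0,1)$.*

*(b) The edge is visible, and Assumption 4.1 holds except that the two limits in (iii) may differ.*

*(c) Assumption 4.1 holds, but the edge need not be visible.*

## 6 Algorithm

Balance concerns a limit, so a finite-sample guarantee needs a rate of convergence. Given such a rate, counts and univariate two-sample statistics suffice.

### 6.1 Balance Score

The inputs are $2n$ i.i.d. observations and bounds $a\le b$ on the tail indices, with $0<a\le1$. Set

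$$\theta=\frac a{12b},\qquad\delta_1=n^{-\theta^3},\qquad\delta_2=n^{-\theta^2},\qquad\delta_3=n^{-\theta}.$$

Let $I_k^i$ be the closed interval between the empirical $\delta_i$- and $(1-\delta_i)$-quantiles of $X_k$ in the first $n$ observations. Then $I_k^1\subseteq I_k^2\subseteq I_k^3$. Write $I_A^i=\prod_{k\in A}I_k^i$.

For $j\in R$, put $A=R\setminus\{j\}$ and define two *slabs*:

$$\mathcal S^+=\{X_j>\max I_j^3,\ X_A\in I_A^2\},\qquad\mathcal S^-=\{X_j<\min I_j^3,\ X_A\in I_A^2\}.$$

Let $\widehat P^\pm$ be the empirical distributions of the remaining $n$ observations that fall in these slabs. If both slabs contain at least $\sqrt n$ observations and $\widehat P^\pm(X_A\in I_A^1)\ge1/2$ for both signs, set

$$\widehat\Omega_{j,R}=\max_{k\in A}\sup_y\big|\widehat P^+(X_k\le y)-\widehat P^-(X_k\le y)\big|,$$

where an empty maximum is zero. Otherwise set $\widehat\Omega_{j,R}=1$. The inner box checks that the limit is integrable, and the displayed distance checks that the two tails agree.

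### 6.2 The Recovery Algorithm

**Algorithm 1.**

*Stage 1: Ordering recovery.* Set $R=V$. Until $R$ is empty, remove a minimizer of $\widehat\Omega_{j,R}$ from $R$ and prepend it to $\hat\pi$.

*Stage 2: Ancestor recovery.* For each $v\in V$, reset $R=V$ and visit the nodes $j\ne v$ in the reverse of $\hat\pi$. Remove $j$ from $R$ if $\widehat\Omega_{j,R}\le\delta_1$. Return the final $R\setminus\{v\}$ as the ancestors of $v$.

The output is unchanged by strictly increasing transformations of the individual variables. There are $O(d^2)$ score evaluations, each costing $O(nd)$ after the coordinates are sorted once. The running time is $O(nd^3+nd\log n)$.

### 6.3 Sample Complexity

The next assumption replaces Assumption 4.1 and visibility. It requires no continuity.

**Assumption 6.1 (Quantitative conditions).** There are $L\ge\max\{d,2\}$ and measurable functions $\mu_j$ of the parents, collected into $\mu:\mathbb R^d\to\mathbb R^d$, with the following properties.

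(i) *Tails.* For every node, including the roots, there are $\alpha_j\in[a,b]$ and $\omega_j^\pm,c_j(x,u)\in[1/L,L]$ such that

$$\left|\frac{p_j(\mu_j(x)\pm t\mid x,u)}{\omega_j^\pm\,c_j(x,u)\,t^{-1-\alpha_j}}-1\right|\le Lt^{-a}\qquad\text{for all }t\ge L\text{ and all }x,u.$$

(ii) *Stability.* For all $x\in\mathbb R^d$, $\|\mu(x)\|\le L(1+\|x\|)$ and $\|x\|\le L(1+\|x-\mu(x)\|)$.

(iii) *Signal.* Every edge $k\to j$ has one of two types.

- It is *escaping* if, for some $\eta\in\{\pm1\}$ and all $x$, we have $|\mu_j(x)|\ge\eta x_k/L-L(1+\|x_{V\setminus\{k\}}\|)$.
- It is *saturating* if changing $x_k$ alone changes $\mu_j$ by at most $L$. When a saturating edge is the only directed path from $k$ to $j$, we also require some $y\in\mathbb R$ and $\eta\in\{\pm1\}$ for which
$$D(t)=\mathbb E\big[c_k(X_{\mathrm{Pa}(k)},U)\,F_j(y\mid t,X_{\mathrm{Pa}(j)\setminus\{k\}},U)\big]$$
satisfies $D(\eta t)-D(-\eta t')\ge1/L$ for all $t,t'\ge L$.

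Model (2) satisfies (i) when $\xi_j$, $\log\zeta_j$, and $\log\sigma_j$ are bounded. Condition (ii) bounds a condition number of the system. The last requirement is a minimum effect size: up to normalization, $D(t)$ is the probability of $X_j\le y$ after setting $X_k=t$ in a population weighted by $c_k$.

**Theorem 6.1 (Polynomial recovery of ancestors).** *There is a constant $C$, depending only on $a$ and $b$, such that the following holds under Assumption 6.1. If $n\ge L^C$, then Algorithm 1 returns a topological ordering and the exact ancestral relation with probability at least $1-\exp(-n^{1/3})$.*

The sample size is polynomial in $d$ whenever $L$ is. Direct edges behave differently, even when Corollary 5.2 identifies them.

**Theorem 6.2 (Exponential lower bound for parents).** *For every $d\ge3$, there are two unconfounded ANMs with Cauchy errors and different graphs that satisfy Assumption 4.1 with visible edges, and Assumption 6.1 with $a=b=1$ and $L=2d$. Every estimator using at most $2^{d-3}$ observations returns a wrong graph with probability at least $1/4$ under one of them.*

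Both proofs are in Appendix C.

## 7 Conclusion

For mechanisms with regularly varying location–scale tails, a finite scale moment, and visible edges, tail balance characterizes sinks in any units. It identifies the graph without confounding and the ancestral relation under the confounding allowed by Assumption 4.1. The results do not cover Gaussian noise at non-root nodes or one-sided Pareto noise, both of which PASS allows. The finite-sample theorem needs bounded tail weights, and its exponent is large. It establishes tractability, and we make no claim about practical performance. Optimal exponents and heavier hidden confounders remain open.

# APPENDIX

## A Properties of Location–Scale Tails

### A.1 An Auxiliary Lemma

**Lemma A.1.** *Let $f$ have tail index $\alpha$. For $\vartheta=(\mu,\log\sigma)$, put $\ell_\vartheta(y)=\sigma^{-1}f((y-\mu)/\sigma)$.*

*(a) As $|y|\to\infty$, $\ell_\vartheta(y)/f(y)\to\sigma^\alpha$. For $\vartheta$ in a bounded set, this ratio is bounded above and away from zero, uniformly in $y$ and $\vartheta$.*

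*(b) Every unbounded sequence $(\vartheta_n)$ has a subsequence for which there are $y_0\in\mathbb R$ and a positive non-integrable function $\psi$ on $(y_0,\infty)$ with*

$$\int_K\ell_{\vartheta_n}\to0\quad\text{for compact }K\not\ni y_0,\qquad\frac{\ell_{\vartheta_n}(y)}{\ell_{\vartheta_n}(y')}\to\frac{\psi(y)}{\psi(y')}\quad\text{for }y,y'>y_0.$$

*Proof.* (a) Write $(y-\mu)/\sigma=\lambda y$ with $\lambda=(1-\mu/y)/\sigma$. The uniform convergence theorem gives the limit, uniformly for bounded $\vartheta$. Continuity and positivity of $f$ give the bounds for bounded $y$.

(b) Along a subsequence, either $|\mu_n|+\sigma_n\to\infty$, or $\mu_n$ converges and $\sigma_n\to0$.

In the first case take $y_0=0$ and $\psi\equiv1$. For $e_n=(y-\mu_n)/\sigma_n$ and $e_n'=(y'-\mu_n)/\sigma_n$,

$$\frac{|e_n-e_n'|}{1+|e_n|}=\frac{|y-y'|}{\sigma_n+|y-\mu_n|}\to0.$$

Hence $f(e_n)/f(e_n')\to1$. This follows from continuity along subsequences where $e_n$ is bounded, and from uniform convergence where $|e_n|\to\infty$. Along a further subsequence, either $\sigma_n\to\infty$, or $\sigma_n$ is bounded and $|\mu_n|\to\infty$. Since $f$ is bounded and integrable, the mass of every compact set tends to zero in both cases.

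In the second case take $y_0=\lim\mu_n$. The distributions converge weakly to a point mass at $y_0$. Uniform convergence gives the ratio limit with $\psi(y)=(y-y_0)^{-1-\alpha}$. □

### A.2 Proof of Proposition 4.1

*Proof.* Fix $w$ and $\nu$ for which the mixture in Definition 4.2 converges to a probability density $g$. By Scheffé's lemma, it converges in total variation. We show that each of (a)–(c) fails at $w$.

(a) Suppose $\vartheta_j(\cdot,w)$ is unbounded. By continuity, it is unbounded along a sequence with $|t_n|\to\infty$. Take the subsequence in Lemma A.1(b) and a compact $K\not\ni y_0$. For every $u$,

$$\int_Kp_j(y\mid t_n,w,u)\,dy\le\min\Big\{1,\ \Lambda_j(u)\int_K\ell_j(y\mid t_n,w)\,dy\Big\}\to0.$$

Bounded convergence gives $\int_Kg=0$ for every such $K$, a contradiction.

(b) By the preceding step and Lemma A.1(a), in an unconfounded SCM

$$g\ge cf_j>0\quad\text{almost everywhere, for some }c>0.\tag{3}$$

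Every conditional quantile therefore converges to the corresponding quantile of $g$ as $|t|\to\infty$. A monotone function with equal limits at both ends is constant.

(c) The mixture is the law of $\mu_j(t,w)+\sigma_j(t,w)T$, where $T$ has a fixed continuous distribution. Its quantiles converge to those of $g$ at all but countably many levels. Choose two such levels. The corresponding quantile gaps of $T$ and $g$ are positive, so $\sigma_j(t,w)$ has a positive finite limit. Then $\mu_j(t,w)$ has a finite limit as well. □

## B Proofs of Identifiability Results

Put $\kappa=\mathbb E\prod_j\Lambda_j(U)$, and note that $\Lambda_j\ge1$. For ancestral $R$,

$$p_R(x)=\prod_{j\in R}\ell_j(x_j\mid x)\cdot\mathbb E\prod_{j\in R}r_j(x_j,x,U).\tag{4}$$

The expectation is continuous by dominated convergence. It lies in $[1/\kappa,\kappa]$, with the lower bound following from Jensen's inequality. Thus $p_R$ is positive and continuous. For a sink $v$ of $R$,

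$$\kappa^{-2}\ell_v(x_v\mid x)\le\frac{p_R(x)}{p_{R\setminus\{v\}}(x)}\le\kappa^2\ell_v(x_v\mid x).\tag{5}$$

### B.1 Balance under Marginalization

**Lemma B.1.** *Suppose Assumption 4.1 holds, $R$ is ancestral, and $X_s$ is balanced given $X_{R\setminus\{s\}}$. Let $v\ne s$ be a non-root sink of $R$, and put $A=R\setminus\{v\}$. Write $t=x_s$, $w=x_{A\setminus\{s\}}$, and $y=x_v$. Then $X_s$ is balanced given $X_{A\setminus\{s\}}$. Moreover, for almost every $w$:*

*(a) $\vartheta_v(t,w)$ is bounded in $t$;*

*(b) as $|t|\to\infty$, the function $y\mapsto p_R(t,w,y)/p_A(t,w)$ converges almost everywhere to a probability density.*

*Proof.* Let $p_R(t,w,y)/h(t)\to g(w,y)$ as in Definition 4.1. By Fubini's theorem, for almost every $w$ the function $g(w,\cdot)$ is integrable, and convergence to a positive finite value holds for $y$ in a set $\mathcal Y$ of full measure. Fix such a $w$.

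Suppose (a) fails. Apply Lemma A.1(b) along a sequence with $|t_n|\to\infty$. For $y,y'\in\mathcal Y\cap(y_0,\infty)$, inequality (5) gives

$$\frac{g(w,y)}{g(w,y')}=\lim_n\frac{p_R(t_n,w,y)}{p_R(t_n,w,y')}\ge\kappa^{-4}\frac{\psi(y)}{\psi(y')}.$$

With $y'$ fixed, this contradicts the integrability of $g(w,\cdot)$. Hence (a) holds.

Fix $y'\in\mathcal Y$. By (a), (5), and Lemma A.1(a), there is a constant $C_w$ such that

$$\frac{p_R(t,w,y)}{h(t)}\le C_w\,f_v(y)\,\frac{p_R(t,w,y')}{h(t)}\qquad\text{for all }t,y.$$

The last factor converges as $|t|\to\infty$. Dominated convergence in $y$ therefore gives

$$\frac{p_A(t,w)}{h(t)}\longrightarrow g_A(w):=\int g(w,y)\,dy.$$

The function $g_A$ is integrable and positive almost everywhere, which proves balance. The limit in (b) is $g(w,\cdot)/g_A(w)$. □

### B.2 Proof of Theorem 5.1

*Proof.* Write $t=x_s$ and $z=x_{R\setminus\{s\}}$. If $s$ is a root, read $\sigma_s^{\alpha_s}$ as $1$.

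*Sinks are balanced.* If $s$ is a sink, only its own factors in (4) depend on $t$. By Lemma A.1(a), Assumption 4.1(iii), and dominated convergence,

$$\frac{p_R(t,z)}{f_s(t)}\longrightarrow\sigma_s(z)^{\alpha_s}\,\mathbb E\Big[\rho_s(z,U)\prod_{j\in R\setminus\{s\}}p_j(z_j\mid z,U)\Big].$$

The limit is positive. By (5), it is at most $\kappa^2\sigma_s(z)^{\alpha_s}p_{R\setminus\{s\}}(z)$, which is integrable by Assumption 4.1(iv).

*Balanced non-sinks have an edge that is continuous at infinity.* Suppose $s$ is balanced and is not a sink. Order $R$ topologically as $N,s,v_1,\dots,v_m$, where $v_1,\dots,v_m$ are the descendants of $s$ in $R$. Then $v=v_1$ is a child of $s$, and its other parents lie in $N$. Apply Lemma B.1 successively to $v_m,\dots,v_1$. Fix $w=x_N$ for which the conclusions of the last application hold.

The density of $X_v$ given $X_s=t$ and $X_N=w$ is $\int p_v(y\mid t,w,u)\,\nu_t(du)$, where

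$$\nu_t(du)\ \propto\ r_s(t,w,u)\prod_{j\in N}r_j(w_j,w,u)\,\mathbb P(U\in du).$$

Define the probability measure $\nu$ by replacing $r_s(t,w,u)$ with $\rho_s(w,u)$. It is equivalent to the law of $U$. Assumption 4.1(ii)–(iii) and dominated convergence give $\int\Lambda_v\,d|\nu_t-\nu|\to0$ as $|t|\to\infty$. By Lemmas B.1(a) and A.1(a),

$$\Big|\int p_v(y\mid t,w,u)\,(\nu_t-\nu)(du)\Big|\le C_wf_v(y)\int\Lambda_v\,d|\nu_t-\nu|\longrightarrow0.$$

By Lemma B.1(b), the $\nu$-mixture therefore converges almost everywhere to a probability density. This holds for almost every $w$. By Fubini's theorem, a suitable $\nu$ exists for almost every value of the other parents of $v$. Thus $s\to v$ is continuous at infinity, and (i) follows.

*The unconfounded case.* The ratio in Lemma B.1(b) is now $p_v$ itself. If $s$ is balanced, the successive applications above show that every edge from $s$ into $R$ is continuous at infinity.

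Conversely, suppose these edges are continuous at infinity. For almost every $z$, each factor $p_{v_i}(z_{v_i}\mid t,z)$ has a limit $g_i$ that is a probability density in $z_{v_i}$. It is positive almost everywhere, by (3) for children of $s$ and trivially for the other descendants. Hence

$$\frac{p_R(t,z)}{f_s(t)}\longrightarrow\rho_s(z_N)\,\sigma_s(z_N)^{\alpha_s}\,p_N(z_N)\prod_{i=1}^mg_i.$$

Integrating out $z_{v_m},\dots,z_{v_1}$ and then $z_N$ gives $\mathbb E[\rho_s\sigma_s^{\alpha_s}]<\infty$. This proves (ii). □

### B.3 Proof of Corollary 5.1

*Proof.* The topological orderings are exactly the reversed sequences of sink removals, and each removal leaves an ancestral set. Theorem 5.1(i) gives the first claim by induction. Balance is invariant under coordinatewise diffeomorphisms, so the same induction shows that the two SCMs have the same topological orderings. Finally, $k$ is an ancestor of $j$ if and only if it precedes $j$ in every topological ordering. □

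### B.4 Proofs of Theorem 5.2 and Corollary 5.2

*Proof.* (i) The density of $X_j$ given $X_A$ is $p_j$. By positivity and continuity, the conditional independence holds exactly when $p_j$ does not depend on $x_k$. This is true for a non-parent. For a parent it would make the edge continuous at infinity.

(ii) By (5), the density of $(X_j-\mu_j)/\sigma_j$ given $X_A=x_A$ lies between $\kappa^{-2}f_j$ and $\kappa^2f_j$. Its quartiles thus lie in a fixed compact interval. The density is uniformly bounded there, so the quartiles are a fixed positive distance apart. Consequently, $(M-\mu_j)/\sigma_j$ and $\log(S/\sigma_j)$ are uniformly bounded. Along any line, $(M,\log S)$ is therefore bounded if and only if $\vartheta_j$ is. For a non-parent $k$, $\vartheta_j$ is constant in $x_k$. This proves (ii).

For Corollary 5.2, two SCMs in the same class share a topological ordering, by Corollary 5.1 and Proposition 4.1(a). The criteria in (i) and (ii) then determine the parents. Both criteria are invariant under coordinatewise diffeomorphisms. For (ii), boundedness of $(M,\log S)$ means that the quartiles stay in a compact set and remain separated, which a diffeomorphism preserves. □

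### B.5 Proof of Proposition 5.1

*Proof.* Each example is exchangeable, so it suffices to check one direction.

(a) Take $\alpha>1/(1-\gamma)$ and the spherical bivariate Student distribution with $\alpha-1$ degrees of freedom. Then $X_2=\sigma(X_1)\varepsilon$, where $\sigma(x)^2=(\alpha-1+x^2)/\alpha$ and $\varepsilon$ is an independent Student-$t_\alpha$ variable. The conditional density tends to zero as $|x|\to\infty$, so the edge is visible. Since $\gamma\alpha<\alpha-1$, we have $\mathbb E\sigma(X_1)^{\gamma\alpha}<\infty$.

For (b) and (c), let $f$ be the Cauchy density and take

$$p(x,y)=f(x)f(y)\{1+\tfrac12\phi(x)\phi(y)\},$$

where $\phi$ is odd and $|\phi|\le1$. The marginals are $f$, and $r(y,x)=1+\frac12\phi(x)\phi(y)$. The choice $\phi=\tanh$ gives (b). The choice $\phi(x)=x/(1+x^2)$ gives (c). □

## C Proofs of Sample Complexity Results

### C.1 Proof of Theorem 6.1

*Proof.* Write $x\lesssim y$, or $x=O(y)$, if $|x|\le L^{C_0}y$ for a constant $C_0$ depending only on $a,b$. Since $L\ge\max\{d,2\}$, this absorbs constants and powers of $d$. Since $n\ge L^C$, any such factor is smaller than any fixed positive power of $n$ once $C$ is large. We use this finitely many times.

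Put $W_j=X_j-\mu_j(X)$ and $B_i=\delta_i^{-2/a}$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): an empirical distribution function from $m$ i.i.d. observations has uniform error greater than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

*Step 1: The intervals.* Assumption 6.1(i) gives

$$\mathbb P(|W_j|>t\mid X_{\mathrm{Pa}(j)},U)\lesssim t^{-a},\qquad t>0.\tag{6}$$

The same bound holds given $U$ and all predecessors of $j$ in a topological ordering. A union bound and stability give $\mathbb P(\|X\|>t)\lesssim t^{-a}$. In particular, $|\mu_j(X)|\lesssim1$ with probability at least $1/2$. The lower density bound in (i), applied beyond $(2L)^{1/a}$, then gives $\mathbb P(\pm X_j>t)\gtrsim t^{-b}$ for $t\ge1$.

Except with probability $2d\exp(-n\delta_3^2/2)$, all marginal empirical distribution functions in the first half have error at most $\delta_3/2$. Condition on such a first half. The marginals are continuous, so each half-line outside $I_k^i$ has probability between $\delta_i/2$ and $2\delta_i$.

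By the two tail bounds, the endpoints $e$ of $I_k^i$ have opposite signs and satisfy $\delta_i^{-1/b}\lesssim|e|\lesssim\delta_i^{-1/a}$. Since $\delta_{i+1}^{-1/(2b)}=B_i^3$, we obtain

$$I_k^i\subseteq[-B_i,B_i]\quad(i=1,2,3),\qquad[-B_i^3,B_i^3]\subseteq I_k^{i+1}\quad(i=1,2).\tag{7}$$

Fix an ancestral $R$ and $j\in R$. Put $A=R\setminus\{j\}$ and $P^\pm=\mathbb P(\cdot\mid\mathcal S^\pm)$. Let $T^+$ and $T^-$ be the events that $X_j$ lies above and below $I_j^3$. A slab of probability zero gives score $1$. Step 4 shows that this does not occur for sinks.

*Step 2: Approximate independence in the tails.* Let $N\subseteq A$ consist of the non-descendants of $j$, and put $\mathcal F^\pm=T^\pm\cap\{X_N\in I_N^2\}$. On these events, $|\mu_j|\le L(1+B_2)$ and $|X_j|\ge B_2^3$. Assumption 6.1(i) therefore gives

$$p_j(y\mid x,u)=\omega_j^\pm c_j(x,u)|y|^{-1-\alpha_j}\{1+O(\delta_1^2)\}$$

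there. Also, $\mathbb P(X_N\notin I_N^2)\le4d\delta_2\lesssim\delta_1^2$.

Let $Q$ be the law of $(X_N,U)$ reweighted by $c_j/\mathbb Ec_j$, a factor of at most $L^2$. Let $\Pi^\pm$ have density proportional to $|y|^{-1-\alpha_j}$ on the corresponding half-line outside $I_j^3$. It follows that

$$d_{\mathrm{TV}}\big(\mathrm{Law}(X_j,X_N,U\mid\mathcal F^\pm),\ \Pi^\pm\otimes Q\big)\lesssim\delta_1^2,\qquad\mathbb P(\mathcal F^\pm)\gtrsim B_3^{-b}=n^{-1/6}.\tag{8}$$

*Step 3: A stability bound.* Let $H\subseteq R$ be ancestral and contain $j$. Suppose every edge from $j$ to $R\setminus H$ is saturating. For $M\ge1$, we claim that

$$\|X_{H\setminus\{j\}}\|\le M\ \text{ and }\ \|W_{R\setminus H}\|\le M\quad\Longrightarrow\quad\|X_A\|\lesssim M.\tag{9}$$

Define $x\in\mathbb R^d$ by $x_j=0$, $x_A=X_A$, and recursively $x_k=\mu_k(x)$ for $k\notin R$. For $k\in H$, all parents lie in $H$, so $|x_k-\mu_k(x)|\le M+L(1+M)$. For $k\in R\setminus H$, saturation gives $|x_k-\mu_k(x)|\le M+L$. The remaining residuals vanish. The second stability inequality proves (9).

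*Step 4: Sinks.* If $j$ is a sink, then $N=A$ and $\mathcal S^\pm=\mathcal F^\pm$. We have $Q(X_A\notin I_A^1)\le4dL^2\delta_1$. For large $C$, (8) gives

$$n\,\mathbb P(\mathcal S^\pm)\ge2\sqrt n,\qquad P^\pm(X_A\in I_A^1)\ge\tfrac34,\qquad\max_{k\in A}\sup_y|P^+(X_k\le y)-P^-(X_k\le y)|\le\tfrac{\delta_1}2.\tag{10}$$

*Step 5: Nodes with an escaping edge in $R$.* Order $R$ topologically. Let $v$ be the last node for which $j\to v$ is escaping, and let $\eta$ be the sign of this edge. Let $H$ consist of $v$ and its predecessors in $R$, and put

$$\mathcal E=T^\eta\cap\{X_k\in I_k^1\text{ for all }k\in H\setminus\{j,v\}\}.$$

On $\mathcal E$, we have $|\mu_v|\ge B_2^3/L-L(1+B_1)\ge B_2^2\ge2B_1^2$. By Assumption 6.1(i), the density of $X_v$ given its predecessors and $U$ varies by a factor $O(1)$ over $[-B_1^2,B_1^2]$. Therefore

$$\mathbb P(\mathcal S^\eta,\,X_A\in I_A^1)\le\mathbb P(\mathcal E,\,|X_v|\le B_1)\lesssim B_1^{-1}\,\mathbb P(\mathcal E,\,|X_v|\le B_1^2).$$

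Given $X_H$ and $U$, inequality (6) shows that $\|W_{R\setminus H}\|\le B_1^2$ with probability at least $1/2$. If this occurs together with $\mathcal E$ and $|X_v|\le B_1^2$, then (9) gives $\|X_A\|\le B_1^3$. By (7), the observation lies in $\mathcal S^\eta$. Hence $\mathbb P(\mathcal E,|X_v|\le B_1^2)\le2\,\mathbb P(\mathcal S^\eta)$, and

$$P^\eta(X_A\in I_A^1)=O(B_1^{-1})\le\tfrac14.\tag{11}$$

*Step 6: The remaining non-sinks.* Now all edges from $j$ into $R$ are saturating. Order $R$ topologically with $N$ first and $j$ next, and let $v$ follow $j$. Every directed path to $v$ lies in $R$, so $j\to v$ is the only directed path from $j$ to $v$.

Given $\mathcal F^\pm$, the event $\|X_N\|>B_1$ has probability $O(\delta_1^2)$, by (8) and the tail bound in Step 1. The same holds for $\|W_{A\setminus N}\|>B_1$, by (6). Outside these two events, (9) with $H=N\cup\{j\}$ and (7) place the observation in $\mathcal S^\pm$.

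Since $\mathcal S^\pm\subseteq\mathcal F^\pm$, the distribution $P^\pm$ is within $O(\delta_1^2)$ of $\mathbb P(\cdot\mid\mathcal F^\pm)$ in total variation. Take $y$ and $D$ from the signal condition for $j\to v$. The other parents of $v$ lie in $N$, so (8) gives

$$P^\pm(X_v\le y)=\frac1{\mathbb Ec_j}\int D(t)\,\Pi^\pm(dt)+O(\delta_1^2).$$

The distributions $\Pi^+$ and $\Pi^-$ are supported in $[L,\infty)$ and $(-\infty,-L]$. Consequently,

$$|P^+(X_v\le y)-P^-(X_v\le y)|\ge L^{-2}-O(\delta_1^2)\ge2\delta_1.\tag{12}$$

*Step 7: Sampling error.* Given which observations fall in a slab, those observations are i.i.d. from $P^+$ or $P^-$. Suppose there are at least $\sqrt n$ of them. By the DKW and Hoeffding inequalities, the marginal distribution functions of $X_A$ and the inner-box frequency all have error at most $\delta_1/4$, except with probability $2d\exp(-\sqrt n\,\delta_1^2/8)$. For a sink, (10) and the Chernoff bound show that a slab has fewer than $\sqrt n$ observations with probability at most $\exp(-\sqrt n/4)$.

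There are at most $d\,2^{d+1}$ slabs. We have $d\le n^{1/C}$ and $\theta\le1/12$. A union bound, including the event in Step 1, therefore has total probability at most $\exp(-n^{1/3})$ for large $C$. Outside this event, (10)–(12) show that

$$\widehat\Omega_{j,R}\le\delta_1\quad\Longleftrightarrow\quad j\text{ is a sink of }R,$$

simultaneously for all ancestral $R$ and all $j\in R$.

*Step 8: The output.* Both stages remove only sinks, so every set they examine is ancestral. Stage 1 returns a topological ordering. In Stage 2, every child of $j$ other than $v$ is visited before $j$, and $j$ is retained exactly when one of its children remains. By induction, the retained nodes are $v$ and its ancestors. □

### C.2 Proof of Theorem 6.2

*Proof.* Take independent standard Cauchy errors. For $\beta\in\{0,1\}$, set

$$X_1=\varepsilon_1,\qquad X_i=X_1+\varepsilon_i\quad(1<i<d),\qquad X_d=\sum_{1<i<d}X_i+\beta\Big(X_1-\max_{1<i<d}X_i\Big)_++\varepsilon_d.$$

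The two graphs differ in the edge $1\to d$. Assumption 4.1 holds with $r_j=\sigma_j=1$. Assumption 6.1(i) holds with $c_j=1$ and $\omega_j^\pm=1/\pi$.

We have $\|\mu(x)\|\le d\|x\|$. With $e=x-\mu(x)$, the positive part equals $(-\max_{1<i<d}e_i)_+$, so $\|x\|\le2d\|e\|$. Every edge $k\to j$ satisfies $\mu_j(x)\ge x_k-d\|x_{V\setminus\{k\}}\|$. Hence every edge is escaping and unbounded, and therefore visible.

Generate both models from the same errors. Their observations differ only if $\varepsilon_2,\dots,\varepsilon_{d-1}$ are all negative, which has probability $2^{2-d}$. Samples of size at most $2^{d-3}$ thus have total variation distance at most $1/2$. The two error probabilities of any estimator sum to at least $1/2$. □
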